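# An instability obstacle for saturated energy shaping with integrable passive outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borja, Chan-Zheng and Scherpen stabilize input-affine systems with saturated controllers, provided that a storage function and an integrable passive output satisfying a Hessian condition are available. This paper asks when such a pair exists near the desired equilibrium, allowing every storage function and every output but no preliminary feedback. At a hyperbolic equilibrium of a smooth system, it exists if and only if the input directions and the stable subspace span the state space. It is then obtained without solving partial differential equations. For linear systems with no uncontrollable eigenvalue at zero, a rank test also settles the nonhyperbolic case. At hyperbolic equilibria, the resulting limit of one unstable eigenvalue per input persists for continuous storage functions and degenerate minima. Finally, for exponentially stabilized systems with more than two states per input, we bound the local decay rate in terms of the open-loop eigenvalues and the numbers of inputs and controller states. The bound is sharp for static control of a cascade of identical lags.

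**Keywords.** Passivity-based control, energy shaping, cyclo-passive systems, Brayton–Moser equations, fundamental limitations.

## 1 Introduction

Passivity-based control (PBC) starts from a storage function, which need not be the physical energy or even be bounded from below. This freedom has repeatedly enlarged the scope of PBC. For instance, the dissipation obstacle [2] can be avoided with power-like storage functions [3] or with other passive outputs [4, 5].

The method of Borja, Chan-Zheng and Scherpen [1] allows all these choices. It applies to any input-affine system that is cyclo-passive with an integrable output $y=\dot\gamma$, as long as adding a function of $\gamma$ to the storage function creates a nondegenerate minimum at the target. The controllers are saturated, and their dynamic versions do not measure $y$. When a particular choice fails, one can look for another storage function, as the recent survey [6, Remark 2] suggests. To our knowledge, it has not been determined when this search can succeed.

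The closest results answer different questions:

- (i) The conditions in [4, 5] and [6, Section 3] concern a given port-Hamiltonian model. In [3], a new model is sought by solving a partial differential equation (PDE). We quantify over all storage functions and outputs.
- (ii) The same dissipation inequality is studied for counterclockwise and negative imaginary systems [7, 8], where the output is given. The decay-rate results in [10, 11] also start from a given model or output.
- (iii) For linear systems, matrix inequalities for interconnection and damping assignment appear in [9]. That method may change the interconnection structure, so our obstructions do not apply to it.

We prove the following.

- **C1** At a hyperbolic equilibrium, the assumptions of [1] can be met locally if and only if the input directions are transversal to the stable subspace (Propositions 2 and 3).
- **C2** If the linearization has no uncontrollable eigenvalue at zero, a rank test involving the unstable modes and half of each imaginary Jordan chain is necessary. For linear systems it is sufficient (Propositions 3 and 5).
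- **C3** At a hyperbolic equilibrium, energy shaping is possible only if every nearby state is brought to rest by some *constant* input. This holds for continuous storage functions and degenerate minima, and it allows at most one unstable eigenvalue per input (Proposition 4).
- **C4** With more than two states per input, the controllers of [1] obey a bound on the local decay rate that is independent of the storage function, the output and the gains (Proposition 6).

Several ingredients are borrowed. Our storage function is of Krasovskii type, as in [3, 12]. For quadratic storage functions, the count of unstable eigenvalues is an instance of inertia theory [13]. Half Jordan chains are familiar from Riccati equations [14], degree arguments from stabilization theory [15], and the phase interlacing that we use is taken from [16].

Section 2 formulates the problem. Section 3 constructs the storage function and the output, and Section 4 proves the obstructions. Section 5 treats linear systems and decay rates. Examples and conclusions follow in Sections 6 and 7.

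**Caveat:** the nonlinear results are local. The obstructions concern the given drift, so a preliminary feedback may remove them.

**Notation:** $j=\sqrt{-1}$, and $\mathbb B_r$ is the closed ball of radius $r$ about the origin. As in [1], $\nabla\gamma$ is the transposed Jacobian. A matrix is *hyperbolic* if it has no eigenvalue on the imaginary axis. We use Finsler's lemma in the following form: if a quadratic form $h$ is nonnegative and $H$ is positive definite on the null space of $h$, then $H+th$ is positive definite for large $t$.

## 2 Preliminaries and problem setting

We study
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m, \tag{1}$$
with $f,g$ smooth and $\operatorname{rank}g=m$, near a point $x_*$ with $f(x_*)=g(x_*)\kappa$. The inequality $\dot S\le u^\top\dot\gamma$ is unchanged when $u$ is replaced by $u+\kappa$ and $S$ by $S+\kappa^\top\gamma$. Hence we may take $x_*=0$, $f(0)=0$, $S(0)=0$ and $\gamma(0)=0$. Let $(A,B)$ be the linearization of (1).

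**Definition 1.** Two $C^2$ maps $S:\mathcal X\to\mathbb R$ and $\gamma:\mathcal X\to\mathbb R^m$, on a neighborhood $\mathcal X$ of $0$, form a *shaping pair* if
$$[\nabla\gamma(x)u-\nabla S(x)]^\top[f(x)+g(x)u]\ge0\qquad\text{for all }x\in\mathcal X,\ u\in\mathbb R^m, \tag{2}$$
$\nabla S(0)=0$, and $P:=\nabla^2S(0)$ is positive definite on the kernel of $C:=\nabla\gamma(0)^\top$.

This restates Assumptions 1 and 2 of [1]. Indeed, the left side of (2) equals $u^\top\dot\gamma-\dot S$ and is a quadratic polynomial in $u$. It is nonnegative exactly when it can be written as $\|\ell(x)+w(x)u\|^2$, and comparing coefficients gives the passive output of [1]. By Finsler's lemma, the last condition means that $P+C^\top DC>0$ for some positive $D=\operatorname{diag}\{\alpha_i\beta_i\}$.

Let $\Phi(\gamma)=\sum_i(\alpha_i/\beta_i)\ln\cosh(\beta_i\gamma_i)$. The first two controllers of [1] are
$$u=-\nabla\Phi(\gamma)-K_p\tanh(\dot\gamma), \tag{3}$$
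with $K_p>0$ diagonal, and
$$u=-\nabla\Phi(\gamma+x_c),\qquad \dot x_c=-R_c[\nabla\Phi(\gamma+x_c)+K_cx_c], \tag{4}$$
with $R_c,K_c>0$. The third [1, Proposition 4] adds a filter variable $z_\ell\in\mathbb R^m$ that exploits the natural dissipation. On $x_c=0$, $z_\ell=0$, all three Lyapunov functions reduce to
$$S_d=S+\Phi(\gamma). \tag{5}$$

**Problem formulation.** Given (1):

- decide whether a shaping pair exists, and construct one when it does;
- bound the decay rate that the choice of the pair and of the gains can achieve.

The answer to the first question involves the following subspace.

**Definition 2.** Take a Jordan basis of $A^\top$ in which each chain starts with its eigenvector. From a chain of length $d$ with eigenvalue $\lambda$, select

- all vectors, if $\operatorname{Re}\lambda>0$;
- the first $\lfloor d/2\rfloor$ vectors, if $\operatorname{Re}\lambda=0$ and $\lambda\ne0$;
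- the first $\lceil d/2\rceil$ vectors, if $\lambda=0$.

The *critical subspace* $\mathcal K$ consists of the real vectors in the span of the selected ones. The *rank test* is
$$\mathcal K\cap\ker B^\top=\{0\}. \tag{6}$$

The subspace does not depend on the basis. With $N=A^\top-\lambda I$, the last two selections span $\sum_{i\ge1}(\ker N^i\cap\operatorname{im}N^i)$ and $\sum_{i\ge1}(\ker N^i\cap\operatorname{im}N^{i-1})$, respectively.

The test implies $\dim\mathcal K\le m$. If $A$ is hyperbolic with stable subspace $\mathcal E_s$, then $\mathcal K=\mathcal E_s^\perp$, and (6) becomes
$$\operatorname{im}B+\mathcal E_s=\mathbb R^n. \tag{7}$$

We first show that a shaping pair puts the linearization in the Brayton–Moser form $E\dot x=-Px+C^\top u$, and that it suffices for exponential stabilization.

**Proposition 1.** Let $\operatorname{rank}[A\ B]=n$ and let $(S,\gamma)$ be a shaping pair. Then:

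- (i) There is an invertible matrix $E$ with
$$E+E^\top\ge0,\qquad EA=-P,\qquad EB=C^\top. \tag{8}$$
- (ii) Suppose that $(A,B)$ is stabilizable, and fix any $\alpha_i>0$ and $R_c>0$. For large $\beta_i$, and then large $K_c$, the controller (4) satisfies $|u_i|\le\alpha_i$ and makes the origin locally exponentially stable.

*Proof.* To prove (i), expand (2) to second order. This gives
$$(C^\top u-Px)^\top(Ax+Bu)\ge0 .$$
At a point where $Ax+Bu=0$, this form attains its minimum. Its derivative there is $(C^\top u-Px)^\top[A\ B]$, so $C^\top u-Px=0$. Consequently $C^\top u-Px=E(Ax+Bu)$ for some matrix $E$. Since $[A\ B]$ is onto, $E+E^\top\ge0$. Moreover, $P+C^\top DC=-E(A-BDC)$ is positive definite for large $D$, so $E$ is invertible.

To prove (ii), write the linearized closed loop in the variable $X=(x,x_c)$ as
$$\begin{bmatrix}E&0\\0&R_c^{-1}\end{bmatrix}\dot X=-\begin{bmatrix}P+C^\top DC&C^\top D\\ DC&D+K_c\end{bmatrix}X .$$
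The symmetric matrix on the right is positive definite for the stated gains. Let $X$ be an eigenvector with eigenvalue $\lambda$. Multiplying by $X^*$ shows that $\lambda\neq0$ and $\operatorname{Re}\lambda\le0$, with $\operatorname{Re}\lambda=0$ only if $x_c=0$ and $(E+E^\top)x=0$.

In that case the two rows give $Cx=0$ and $\lambda Ex=-Px$. The nonzero vector $w=E^\top x=-Ex$ then satisfies $B^\top w=0$ and $A^\top w=-Px=-\lambda w$. This contradicts stabilizability. ∎

## 3 Control design

At a hyperbolic equilibrium, a strict solution of (8) extends to an exact solution of (2). The idea is to straighten the manifold of forced equilibria, which is where (2) must hold with equality.

Let $A$ be hyperbolic. For small $u$, let $\bar x(u)$ be the equilibrium of (1) given by the implicit function theorem. Its derivative at zero is $\bar X:=-A^{-1}B$, which has a left inverse $L$. Define local coordinates $z$ by
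$$x=z+\bar x(Lz)-\bar XLz. \tag{9}$$
This change of coordinates has derivative $I$ at zero and maps $\bar Xu$ to $\bar x(u)$.

**Proposition 2.** Let $A$ be hyperbolic. Then:

- (i) Suppose that $E+E^\top>0$ and that $P:=-EA$ is symmetric, and put $C:=B^\top E^\top$. The functions
$$S=\tfrac12z^\top Pz,\qquad \gamma=Cz \tag{10}$$
satisfy (2) on a neighborhood of the origin. As functions of $x$, they satisfy $\nabla S(0)=0$, $\nabla^2S(0)=P$ and $\nabla\gamma(0)^\top=C$.
- (ii) If (7) holds, there is a symmetric $H$ such that $AH+HA^\top<0$ and $H$ is positive definite on $\ker B^\top$. For any such $H$,
$$S=\tfrac12z^\top A^\top H^{-1}Az,\qquad \gamma=-B^\top H^{-1}Az \tag{11}$$
is a smooth shaping pair.

*Proof.* To prove (i), write (1) as $\dot z=F(z)+G(z)u$. The linearization is still $(A,B)$, and $F(\bar Xu)+G(\bar Xu)u=0$ for small $u$. Therefore
$$r(z):=F(z)+G(z)Lz-(A+BL)z$$
vanishes on $\operatorname{im}\bar X$ near the origin and has zero derivative at the origin. By the mean value theorem,
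$$\|r(z)\|\le c_1\|z\|\,\|z-\bar XLz\|.$$

For arbitrary $u\in\mathbb R^m$, put $e=Az+Bu=A(z-\bar Xu)$. Then
$$z-\bar XLz=(I-\bar XL)A^{-1}e,\qquad u-Lz=-LA^{-1}e,$$
$$\dot z-e=r(z)+(G(z)-B)(u-Lz).$$
Hence $\|\dot z-e\|\le c_2\|z\|\|e\|$, where $c_2$ does not depend on $u$. Since $C^\top u-Pz=Ee$,
$$u^\top\dot\gamma-\dot S=(Ee)^\top\dot z\ge e^\top Ee-c_2\|E\|\|z\|\|e\|^2 .$$
This is nonnegative for small $z$ and every $u$. The derivatives at zero follow from $z=x+O(\|x\|^2)$.

To prove (ii), split the state of $\dot w=A^\top w$ into its stable and unstable components. Choose a positive definite form $H_s$ of the first that strictly decreases, and a positive definite form $H_u$ of the second that strictly increases. On $\mathbb R^n$ the null space of $H_s$ is $\mathcal K$, so $H_s$ is positive definite on $\ker B^\top$. Thus $H=H_s-\varepsilon H_u$ has both properties for small $\varepsilon>0$.

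Any such $H$ is invertible, by the strict inequality. The matrix $E=-A^\top H^{-1}$ satisfies
$$E+E^\top=-H^{-1}(AH+HA^\top)H^{-1}>0,$$
and it turns (10) into (11). If $Cx=0$ and $x\ne0$, then $w=H^{-1}Ax$ is a nonzero vector of $\ker B^\top$. Hence $x^\top Px=w^\top Hw>0$. ∎

**Remark 1.** Condition (7) implies stabilizability, so (4) and (11) give local exponential stability for any saturation level. No integrability condition and no restriction on the dissipation at $x_*$ is needed. On the other hand, $\gamma$ generally depends on the whole state, so the construction may require more sensors than a physical choice of $\gamma$.

## 4 On the role of the unstable modes

We now show that the rank test is necessary. Together with Proposition 2, this establishes **C1**.

**Proposition 3.** If $\operatorname{rank}[A\ B]=n$ and (1) has a shaping pair, then (6) holds.

*Proof.* Take $E$ from Proposition 1 and put
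$$Y=E^{-\top},\qquad H=Y^\top PY=-AY .$$
We use three properties of $H$.

- Since $CY=B^\top$, it is positive definite on $\ker B^\top$.
- Since $H=-Y^\top A^\top$, its kernel contains $\ker A^\top$.
- Since $Y+Y^\top\ge0$, along $\dot w=A^\top w$ we have $\frac{d}{dt}w^\top Hw=-2\dot w^\top Y\dot w\le0$.

We claim that, for each $w\in\mathcal K$, there are solutions $w_T(\cdot)$ of $\dot w=A^\top w$ such that, as $T\to\infty$,
$$w_T(0)\to w,\qquad \operatorname{dist}\big(w_T(-T),\ker A^\top\big)\to0. \tag{12}$$
The last two properties then give $w^\top Hw\le0$ on $\mathcal K$, and the first gives (6).

By linearity, and by taking real parts, it suffices to prove (12) for each selected Jordan vector. If $\operatorname{Re}\lambda>0$, use the solution through that vector.

Now let $\operatorname{Re}\lambda=0$. In the coordinates of a chain of length $d$, the solutions are
$$e^{\lambda t}\big(p(t),p'(t),\dots,p^{(d-1)}(t)\big),\qquad \deg p<d .$$
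Put $l=\lfloor d/2\rfloor$ and fix $0\le i<l$. Hermite interpolation gives a polynomial $\varphi$ of degree less than $2l$ with
$$\varphi^{(r)}(0)=\delta_{ri},\qquad\varphi^{(r)}(-1)=0,\qquad 0\le r<l.$$
Take $p(t)=T^i\varphi(t/T)$. Its derivatives of order $r\ge l$ are $O(T^{i-r})$ at both $0$ and $-T$. This proves (12) for vector number $i+1$ of the chain.

If $\lambda=0$, the eigenvector is a constant solution in $\ker A^\top$. Apply the preceding construction to coordinates $2,\dots,d$, which evolve as a chain of length $d-1$, and set the first coordinate to zero at $t=0$. Its value at $-T$ is irrelevant to (12). This covers $1+\lfloor(d-1)/2\rfloor=\lceil d/2\rceil$ vectors. ∎

**Remark 2.** A derivative term, as in PID-PBC [4–6], at most doubles the allowed dimension of $\mathcal K$. Suppose that $\operatorname{rank}[A\ B]=n$, that (2) holds with $\nabla S(0)=0$ and $CB=0$, and that
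$$P+C^\top K_IC+A^\top C^\top K_DCA>0 .$$
The proof of Proposition 1 still gives (8). From $B^\top EB=0$ we get $(E+E^\top)B=0$, and so $A^\top C^\top=-EAB$. Thus $E$ is a left factor of the displayed matrix and is invertible. The last proof shows that $P\le0$ on $E^{-\top}\mathcal K$, whereas $P>0$ on $\ker C\cap\ker CA$. Hence $\dim\mathcal K\le2m$.

One might hope to evade Proposition 3 with a nonsmooth storage function or a degenerate minimum. At a hyperbolic equilibrium, neither allows more unstable modes.

**Assumption 1.** The maps $S$ and $\gamma$ are continuous on a neighborhood $\mathcal X$ of $0$ and vanish at $0$. For every sufficiently small constant $u$, the function $S-u^\top\gamma$ is nonincreasing along solutions of (1) in $\mathcal X$. For some continuous $\Phi$ with $\Phi(\gamma)=o(\|\gamma\|)$, the function $S_d=S+\Phi(\gamma)$ has a strict local minimum at $0$.

For differentiable $\Phi$ with $\Phi(0)=0$, the growth condition says that $\nabla\Phi(0)=0$. This is required for $u=-\nabla\Phi(\gamma)$ to preserve the equilibrium. Moreover, by (5), a strict minimum of any of the Lyapunov functions in [1] gives a strict minimum of $S_d$. Hence the assumption also covers the dynamic controllers.

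**Proposition 4.** Let $A$ be hyperbolic, with $n_u$ unstable eigenvalues, and let Assumption 1 hold. Then:

- (i) For each $\varepsilon>0$ and each $x_0$ sufficiently close to $0$, there is a constant input $u$, with $\|u\|\le\varepsilon$, whose solution from $x_0$ stays in $\mathbb B_\varepsilon$ and converges to $\bar x(u)$.
- (ii) $n_u\le m$.
- (iii) If (1) is linear, then (7) holds.

*Proof.* Choose linear coordinates $x=(x_s,x_u)$ in which $Q(x)=\|x_u\|^2-\|x_s\|^2$ satisfies $\nabla Q(x)^\top Ax\ge2c\|x\|^2$, with $c>0$. Fix $R$ small enough for Assumption 1 to apply on $\mathbb B_R$ with $\|u\|\le R$. After reducing $R$, there is $b>0$ with the following property. The difference $e$ of two solutions in $\mathbb B_R$, with constant inputs $u,u'$ of norm at most $R$, satisfies
$$\|\dot e\|\le b(\|e\|+\|u-u'\|),\qquad \tfrac{d}{dt}Q(e)\ge c\|e\|^2-2b\|e\|\|u-u'\|. \tag{13}$$
In particular, for small $u$ and $e=x-\bar x(u)$ on an interval $[0,\tau]$,
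$$c\int_0^\tau\|e\|^2dt\le\|e(0)\|^2+\|e(\tau)\|^2,\qquad \max_{[0,\tau]}\|e\|^2\le\Big(1+\frac{2b}{c}\Big)\big(\|e(0)\|^2+\|e(\tau)\|^2\big). \tag{14}$$

To prove (i), assume $\varepsilon\le R/2$ and define
$$\mu(x)=-\Phi(\gamma(x))\frac{\gamma(x)}{\|\gamma(x)\|^2},$$
with $\mu=0$ where $\gamma=0$. This map is continuous, and $S_d=S-\mu^\top\gamma$. Choose $r$ so small that:

- $\delta:=\min_{\|x\|=r}S_d(x)>0$;
- $\rho:=\max_{\mathbb B_r}\|\mu\|\le\varepsilon$;
- every solution arc in $\mathbb B_R$ with constant input $\|u\|\le\rho$ and both endpoints in $\mathbb B_r$ lies in $\mathbb B_\varepsilon$.

The last requirement can be met by (14), because $\rho\to0$ as $r\to0$.

Let $\chi$ be a smooth nonnegative function, supported in $\mathbb B_R$ and equal to one on $\mathbb B_{R/2}$. Denote by $\phi_t^u$ the flow of $\chi\cdot(f+gu)$. Its orbits are reparametrized solution arcs of (1), so $S-u^\top\gamma$ does not increase along them.

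Take any $x_0$ with $\|x_0\|<r$ and $|S(x_0)|+\rho\|\gamma(x_0)\|<\delta$. Consider the homotopy
$$h_t(x)=x-\phi_t^{\mu(x)}(x_0),\qquad x\in\mathbb B_r,\quad t\ge0 .$$
If $h_t(x)=0$, then $x$ is reached from $x_0$ with the constant input $u=\mu(x)$. Therefore
$$S_d(x)=S(x)-u^\top\gamma(x)\le S(x_0)-u^\top\gamma(x_0)<\delta .$$
Thus $h_t$ has no zero on the boundary of $\mathbb B_r$. Since $h_0(x)=x-x_0$ has Brouwer degree one, every $h_t$ has a zero.

Consequently, for each $t$ there is a constant input $u_t$ with $\|u_t\|\le\rho$ and $\phi_t^{u_t}(x_0)\in\mathbb B_r$. The corresponding arc lies in $\mathbb B_\varepsilon$, where $\chi=1$, so it solves (1) on $[0,t]$. Let $u$ be a limit point of $u_t$ as $t\to\infty$. Its solution stays in $\mathbb B_\varepsilon$ for all time. By (14) and Barbalat's lemma, it converges to $\bar x(u)$.

To prove (ii), consider two pairs $(x_0,u)$ and $(x_0',u')$ obtained in (i). We claim that
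$$Q(x_0-x_0')\le(2b/c)^2\|u-u'\|^2 .$$
Otherwise, (13) and $\|e\|^2\ge Q(e)$ show that $Q(e)$ increases at a rate bounded away from zero, although $e$ is bounded.

On the set of these pairs, $x_u$ is therefore a Lipschitz function of $(x_s,u)$. By (i), a neighborhood of $0$ in $\mathbb R^n$ is a Lipschitz image of a subset of $\mathbb R^{n-n_u+m}$. Such an image has measure zero if $n_u>m$.

To prove (iii), observe that convergence to $\bar x(u)$ means $x_0+A^{-1}Bu\in\mathcal E_s$. Hence $\operatorname{im}(A^{-1}B)+\mathcal E_s=\mathbb R^n$, and multiplication by $A$ gives (7). ∎

## 5 Particular cases

### 5.1 Linear systems

For linear systems, the rank test is exact for every Jordan structure.

**Proposition 5.** Let $\operatorname{rank}[A\ B]=n$. The system $\dot x=Ax+Bu$ has a shaping pair if and only if (6) holds. In that case, $S$ can be chosen quadratic and $\gamma$ linear, with $\mathcal X=\mathbb R^n$.

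*Proof.* Necessity is Proposition 3. For sufficiency, consider the convex cone
$$\mathcal Y=\{Y\in\mathbb R^{n\times n}:\ Y+Y^\top\ge0,\ AY\text{ is symmetric}\}.$$
It is enough to find an invertible $Y\in\mathcal Y$ such that $-AY$ is positive definite on $\ker B^\top$. Indeed, put $E=Y^{-\top}$, $P=-EA$ and $C=B^\top Y^{-1}$. Then (8) holds, $Y^\top PY=-AY$ is symmetric, and $\ker C=Y\ker B^\top$. So $(\frac12x^\top Px,\,Cx)$ is a shaping pair.

Call a symmetric matrix $H$, or its quadratic form, *admissible* if $w^\top Hw$ does not increase along $\dot w=A^\top w$ and $\ker A^\top\subset\ker H$.

*Step 1: each admissible $H$ equals $-AY$ for some $Y\in\mathcal Y$.* We have $\operatorname{im}H\subset\operatorname{im}A$. With $A^+$ the pseudoinverse, put
$$\Pi=A^+A,\qquad Y_1=-A^+H,\qquad Y=Y_1-(I-\Pi)Y_1^\top .$$
Then $AY=-H$. Since $\Pi Y_1=Y_1$, we also have $Y+Y^\top=\Pi(Y_1+Y_1^\top)\Pi$. This matrix is nonnegative, because $\Pi$ projects onto $\operatorname{im}A^\top$ and
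$$(A^\top w)^\top Y_1A^\top w=-w^\top HA^\top w\ge0.$$

*Step 2: some admissible $H$ is positive definite on $\ker B^\top$.* On a chain with $\operatorname{Re}\lambda=0$, the coordinates obey $\dot w_i=\lambda w_i+w_{i+1}$, with $w_{d+1}=0$. For each index $i$ that is not selected in Definition 2, define the real form
$$h(w)=\sum_{|r|\le d-i}(-1)^rw_{i+r}\bar w_{i-r}. \tag{15}$$
The smallest index that occurs is $2i-d$. It is at least $1$, and at least $2$ if $\lambda=0$. The derivative of (15) telescopes to zero, so $h$ is admissible. Moreover, $h=|w_i|^2$ whenever $w_{i+1}=\dots=w_d=0$.

Now build real subspaces $\mathbb R^n=V_0\supset V_1\supset\dots\supset V_q=\mathcal K$. First set the stable component to zero. Then set the unselected imaginary coordinates to zero one at a time, starting from the end of each chain.

For each $a$, there is an admissible form $h_a$ that is nonnegative on $V_{a-1}$ and vanishes there exactly on $V_a$. For $a=1$ it is a Lyapunov form of the stable component, and otherwise it is (15).

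By (6), $V_q\cap\ker B^\top=\{0\}$. If an admissible form is positive definite on $V_a\cap\ker B^\top$, Finsler's lemma shows that adding a large multiple of $h_a$ makes it positive definite on $V_{a-1}\cap\ker B^\top$. Backward induction gives $H$.

*Step 3: $\mathcal Y$ contains an invertible matrix $Y_0$.* This property is preserved by direct sums and by the substitution $(A,Y)\mapsto(TAT^{-1},TYT^\top)$. Hence we may treat each real Jordan block of $A^\top$ separately.

For an invertible block, Step 1 reduces the task to finding a nondegenerate admissible form. Off the imaginary axis, use a Lyapunov form with the appropriate sign. On the axis, use
$$j^{\,d-1}\sum_{i=1}^d(-1)^iw_i\bar w_{d+1-i},$$
which is real, nondegenerate and conserved.

For a nilpotent block, take $Y_0$ antidiagonal, with $(Y_0)_{i,d+1-i}=s_i$. If $d$ is even, let $s_i=(-1)^i$. If $d=2l+1$, let $s_i=(-1)^{l-i}$ for $i\le l$ and $s_i=(-1)^{i-l-1}$ for $i>l$. In both cases $s_i=s_{d-i}$ for $i<d$, so $AY_0$ is symmetric. The matrix $Y_0+Y_0^\top$ is zero, except for a central entry $2$ when $d$ is odd.

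Finally, take $Y$ from Steps 1 and 2. The matrix $Y+\varepsilon Y_0$ is invertible for all but finitely many $\varepsilon$. For small $\varepsilon>0$, it belongs to $\mathcal Y$ and retains the strict inequality on $\ker B^\top$. ∎

**Remark 3.** For nonlinear systems, hyperbolicity cannot be dropped from Proposition 2. Consider $\dot x=Ax+\|x\|^2x+Bu$ in the plane, with $A\neq0$ skew-symmetric and $m=1$. Here $\mathcal K=\{0\}$, so (6) holds. For a shaping pair, the traceless matrix $A^\top P+PA\le0$ would vanish. Thus $P=cI$, and $c>0$ because $\ker C\ne\{0\}$. Then $S$ would prove stability of the origin for $u=0$, but the origin is unstable.

### 5.2 Systems with more than two states per input

The tuning of the gains is left open in [1]. We show that, when $n>2m$, no tuning makes the closed loop arbitrarily fast, even if the shaping pair is optimized too.

**Assumption 2.** The pair $(S,\gamma)$ is a shaping pair. The controller has state $\xi\in\mathbb R^k$, and $u$ and $\dot\xi$ are $C^1$ functions of $(x,\xi)$ that vanish at the origin. Near the origin, there are a $C^2$ function $S_c\ge0$ and a $C^1$ map $\bar\xi$, with $\bar\xi(0)=0$, such that:

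- $S+S_c$ is nonincreasing in closed loop and has a positive definite Hessian at the origin;
- $S_c(x,\bar\xi(x))=O(\|\gamma(x)\|^2)$.

The three controllers of [1], with the gains prescribed there, satisfy this assumption with $k=0$, $m$ and $2m$. The graph of $\bar\xi$ is the set $x_c=0$, $z_\ell=0$ used in (5).

For $\omega>0$ such that $j\omega$ is not an eigenvalue of $A$, define
$$\theta_A(\omega)=\sum_{\lambda}\arg(j\omega-\lambda),\qquad\arg\in[-\pi/2,3\pi/2),$$
where the sum runs over the eigenvalues of $A$ with multiplicity. The *decay rate* of a Hurwitz matrix is the distance from its spectrum to the imaginary axis.

**Proposition 6.**

- (i) Let Assumption 2 hold, and let the linearized closed loop be Hurwitz with decay rate $\sigma$. Then, wherever $\theta_A$ is defined,
$$(n+k)\arctan(\omega/\sigma)\ge\theta_A(\omega)-m\pi. \tag{16}$$
If $n>2m$, this bounds $\sigma$ in terms of $m$, $k$ and the eigenvalues of $A$.
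- (ii) Let $m=1$ and $n\ge3$, and let $(A,B)$ be controllable with $\det(sI-A)=(s+1)^n$. The supremum of $\sigma$ over all shaping pairs and all controllers satisfying Assumption 2 with $k=0$ is
$$\sigma_n=\tan^2\Big(\frac\pi4+\frac\pi{2n}\Big).$$
It is approached by controllers of the form (3).

*Proof.* Let $M$ be invertible with $(M-M^*)/(2j)\ge0$. Write $\operatorname{Arg}M$ for the sum of the arguments, in $[0,\pi]$, of its eigenvalues. This function is continuous. If $Z$ has full column rank and $r$ fewer columns than rows, and $Z^*MZ$ is invertible, then
$$0\le\operatorname{Arg}M-\operatorname{Arg}(Z^*MZ)\le r\pi. \tag{17}$$
For $(M-M^*)/(2j)>0$, this is the sum of the phase interlacing inequalities [16, Lemmas 2.3 and 4.1, Remark 4.2]. The general case follows by continuity.

To prove (i), note that $(A,B)$ is stabilizable, so Proposition 1 provides $E$. We first show that
$$\operatorname{Arg}(P+j\omega E)\ge\theta_A(\omega), \tag{18}$$
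with equality if $A$ has no nonzero imaginary eigenvalue. In that case both sides are continuous for $\omega>0$. They differ by a constant, because $P+j\omega E=E(j\omega I-A)$. Both tend to $n\pi/2$ as $\omega\to\infty$, since $E$ is real and invertible with spectrum in the closed right half-plane.

In general, apply this equality to $E+\varepsilon I$ and $-(E+\varepsilon I)^{-1}P$, which has no nonzero imaginary eigenvalue. Letting $\varepsilon\downarrow0$ gives (18), because our branch of $\arg$ is lower semicontinuous.

Let $\hat A$ be the closed-loop matrix and $\hat P$ the Hessian of $S+S_c$ at the origin, and put $\hat E=-\hat P\hat A^{-1}$. From $\hat A^\top\hat P+\hat P\hat A\le0$ we get $\hat E+\hat E^\top\ge0$.

Let the columns of $Z$ be a basis of $\ker C$, and put $\hat Z=\begin{bmatrix}Z\\ \bar\xi'(0)Z\end{bmatrix}$. By Assumption 2, the Hessian of $S_c$ is a nonnegative form that vanishes on $\operatorname{im}\hat Z$. Hence
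$$\hat Z^\top\hat P=[Z^\top P\ \ 0].$$
The first $n$ rows of $\hat A$ have the form $[A\ \ 0]+BK$, and $Z^\top EB=0$. Thus $[Z^\top E\ \ 0]\hat A=-[Z^\top P\ \ 0]$, that is, $\hat Z^\top\hat E=[Z^\top E\ \ 0]$. It follows that
$$\hat Z^\top(\hat P+j\omega\hat E)\hat Z=Z^\top(P+j\omega E)Z .$$

This matrix is invertible for all but finitely many $\omega$, because $Z^\top PZ>0$. Applying (17) twice, together with (18) and its equality case for $\hat A$, gives
$$\theta_{\hat A}(\omega)\ge\operatorname{Arg}\big(Z^\top(P+j\omega E)Z\big)\ge\theta_A(\omega)-m\pi .$$
By continuity, the inequality between the outer terms holds wherever $\theta_A$ is defined.

A pair of eigenvalues $-a\pm jb$ contributes
$$\int_{b-\omega}^{b+\omega}\frac{a\,dt}{a^2+t^2}\le2\arctan\frac\omega a$$
to $\theta_{\hat A}$, and a real eigenvalue $-a$ contributes $\arctan(\omega/a)$. Since $a\ge\sigma$, (16) follows. If $n>2m$, its right side is positive for large $\omega$.

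To prove (ii), note that $\theta_A(\omega)=n\arctan\omega$. Taking $\omega=\sqrt\sigma$ in (16) gives $\sigma\le\sigma_n$.

Conversely, fix $1<\sigma<\sigma_n$ and choose $C$ such that $A-BC$ has characteristic polynomial $(s+\sigma)^n$. Then
$$G(s):=C(sI-A)^{-1}B=\Big(\frac{s+\sigma}{s+1}\Big)^n-1 .$$
The phase lag $n[\arctan\omega-\arctan(\omega/\sigma)]$ of $1+G(j\omega)$ is positive. It is largest at $\omega=\sqrt\sigma$, where it is less than $\pi$. So $\operatorname{Im}G(j\omega)<0$ for $\omega>0$. The function
$$T(s):=\frac{G(0)-G(s)}{s}=-CA^{-1}(sI-A)^{-1}B$$
therefore satisfies $\operatorname{Re}T(j\omega)>0$ for $\omega>0$. In addition,
$$T(0)=n\sigma^{n-1}(\sigma-1)>0,\qquad \lim_{\omega\to\infty}\omega^2\operatorname{Re}T(j\omega)=n(\sigma-1)>0 .$$
Hence $T$ is strictly positive real. Its realization is minimal, because it has a pole of order $n$.

The Kalman–Yakubovich–Popov lemma [17, Lemmas 6.1 and 6.3] gives $W>0$ with $A^\top W+WA<0$ and $WB=-A^{-\top}C^\top$. The matrix $E=-A^\top W$ satisfies $E+E^\top>0$, $EB=C^\top$ and $-EA=A^\top WA>0$. Proposition 2(i) now yields a shaping pair with this $C$. In (3), take $\alpha\beta=1$ and let $K_p\downarrow0$. The closed-loop matrix tends to $A-BC$, whose decay rate is $\sigma$. ∎

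For example, $\sigma_3=(2+\sqrt3)^2\approx13.9$ and $\sigma_4=(1+\sqrt2)^2\approx5.8$, while $\sigma_n\to1$. On a long cascade, static energy shaping barely improves the open-loop rate, although pole placement can achieve any rate.

## 6 Examples

### 6.1 Magnetic levitation

Consider the model
$$\dot\varphi=-\frac{R}{k_0}(c-q)\varphi+u,\qquad M\ddot q=\frac{\varphi^2}{2k_0}-Mg_r,$$
with flux $\varphi$, position $q<c$ and positive parameters. In [2], this type of system is stabilized by modifying its interconnection structure.

At any assignable equilibrium, the linearization is controllable and has characteristic polynomial $s^3+as^2-b$, with $a,b>0$. There is one positive root $\lambda$. The other two have sum $-a-\lambda<0$ and product $b/\lambda>0$, so they are stable. Thus (7) holds. With the pair (11), the saturated controller (4) locally exponentially stabilizes the equilibrium.

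### 6.2 Nonlinear RLC circuit

The circuit of [1, Section 6.2] has the form
$$L_1\dot x_1=u-x_3,\qquad L_2\dot x_2=x_3-rx_2,\qquad C_0\dot x_3=x_1-x_2-i(x_3),$$
where $i$ is the load current. Replace the load by one with $i'(x_{3*})=-\delta$ and $\delta>1/r$, such as a sufficiently large constant power load. The eigenvalues of $A$ solve
$$C_0s+\frac1{L_1s}+\frac1{L_2s+r}=\delta .$$
Zero is not an eigenvalue. Elsewhere on the imaginary axis, the real part of the left side is at most $1/r$. Hence $A$ is hyperbolic for all $\delta>1/r$.

As $\delta\to\infty$, the roots behave like $\delta/C_0$, $1/(L_1\delta)$ and $-r/L_2$. So $n_u=2$ throughout this range. The linearization is controllable, but by Proposition 4 not even a continuous storage function and output can satisfy Assumption 1.

### 6.3 Inverted pendulums on a cart

Consider a frictionless cart, driven by a horizontal force, that carries $l$ links in the upright position. The linearization has $l$ positive eigenvalues, their negatives, and one Jordan chain of length two at zero. It satisfies $\operatorname{rank}[A\ B]=n$, and $\dim\mathcal K=l+1$.

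By Proposition 3, there is no shaping pair for any $l\ge1$. By Remark 2, adding a derivative term of the form considered there does not help when $l\ge2$.

## 7 Concluding remarks and future work

A rank test determines the local scope of the method of [1] at hyperbolic equilibria, and for linear systems with no uncontrollable eigenvalue at zero. At hyperbolic equilibria, dissipation and integrability can always be handled by changing the storage function and the output. The restriction that remains is that the inputs must act independently on all unstable modes.

Two questions remain open. The first is to characterize the nonlinear, nonhyperbolic case, where Remark 3 shows that the linearization does not decide the answer. The second is to characterize the shaping pairs for which $\gamma$ depends only on prescribed measurements.
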